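\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Fh}{\widehat F_N}
\newcommand{\Fb}{\bar F_N}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\Gh}{\widehat\Gamma}
\newcommand{\GG}{\mathbb G}

\title{\textbf{Exact conditions, the optimal rate and a limit law for the empirical distribution of edge-wise p-values in a Gaussian graphical model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proportion of edges in a Gaussian graphical model with $k$ nodes can be estimated from the empirical distribution function of the $N=k(k-1)/2$ edge-wise p-values. Das and Dickhaus (2026) gave sufficient conditions for this function to approach its expectation. We give necessary and sufficient conditions, one for pointwise and one for uniform convergence. They cover some dense and strongly dependent networks, and they show that the additional assumption previously used for uniform convergence can be dropped. We then determine the size and law of the fluctuations for Lasso-based p-values. For well-conditioned models of bounded degree, the uniform error has exact order $N^{-1/2}$, and a functional central limit theorem holds with an explicit covariance. The sample size $n$ need only satisfy $\log k=o(n)$, so the error can be far smaller than $n^{-1/2}$.
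\end{abstract}

\section{Introduction}
In many applications one wants to know how densely a set of variables is connected, even when the individual connections cannot be recovered. Gaussian graphical models make this question precise. Let $\mathbf X\sim N(\boldsymbol\mu,\Sigma)$ take values in $\mathbb R^k$, and write $\Omega=(\omega_{ij})=\Sigma^{-1}$. Two nodes $i\ne j$ are joined when $\omega_{ij}\neq0$, that is, when $X_i$ and $X_j$ are dependent given the other coordinates. The fraction $\pi_1=1-\pi_0$ of the $N=k(k-1)/2$ pairs that are joined measures the complexity of the network.

\citet{liu} built test statistics for the hypotheses $\omega_{ij}=0$ from node-wise regressions on $n$ observations, and used them in his GFC procedure for false discovery rate control. \citet{dd} proposed to apply the estimator of \citet{ss} to the resulting p-values. This estimator is a function of their empirical cumulative distribution function (ECDF) $\Fh$, so its analysis depends on how close $\Fh$ is to $\Fb=E\Fh$. Theorem~3.1 of \citet{dd} assumes Liu's regularity conditions and $\log k=o(\sqrt n)$. It states that $\Fh-\Fb\to0$ pointwise in probability if $\sum_{i<j}|\omega_{ij}|=o(k^2)$, and uniformly under a further condition, (C2) below. It gives no converse, rate or limit law.

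More is known for simpler arrays. For jointly normal variables with standard marginals, the ECDF converges exactly when the average absolute correlation vanishes \citep{as,hou}. Functional limit theorems for such variables are due to \citet{cm} and \citet{dr}, among others, and we borrow the use of Hermite expansions from this literature. \citet{cfj} studied the ECDF of the angles between independent uniform points on a sphere. \citet{jp} proved that its Kolmogorov distance from its mean, suitably scaled, converges in high dimensions to the supremum of the modulus of a Brownian bridge. In our terms, this is the case of a diagonal $\Omega$ with no regression step. The GFC statistics differ from these arrays in two ways. Their means are unequal and may diverge, which changes the criterion for convergence. They also contain estimated regression coefficients, whose effect on a single statistic can be much larger than $N^{-1/2}$.

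In this article we prove three results. Theorem~\ref{th1} characterizes pointwise and uniform convergence in terms of the partial correlations, and contains the theorem of Das and Dickhaus. Theorem~\ref{th2} is a finite-sample bound for Lasso-based p-values, of order $N^{-1/2}$ when the degrees are bounded. Theorem~\ref{th3} gives the limit law of $\sqrt N(\Fh-\Fb)$ and shows that this order is exact. No irrepresentability or minimum signal condition is used. To our knowledge, neither a rate of this order nor a limit law was previously available for these p-values.

Section~2 fixes the setting. Section~3 presents the results with examples, Section~4 discusses what remains open, and the appendix contains the proofs.

\section{Description of the problem}
We observe $n$ independent copies of $\mathbf X$. Their sample covariance matrix, with divisor $n$, is $\Sh=(\hat\sigma_{ij})$. The matrix $\Sigma=(\sigma_{ij})$ may depend on $n$ and $k$, and limits are taken along a sequence with $\min\{n,k\}\to\infty$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The standard basis vectors are $e_i$. Put
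\[
\theta_{ij}=\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}},\qquad \Theta=(\theta_{ij}).
\]
Thus $\theta_{ii}=1$, and $-\theta_{ij}$ is a partial correlation for $i\ne j$. The p-values are constructed as follows.

\begin{itemize}
\item[(I)] Let $\gamma_i=\Omega e_i/\omega_{ii}$. Then $\gamma_i'(\mathbf X-\boldsymbol\mu)$ is the error in the regression of $X_i$ on the other variables, and these errors have correlation matrix $\Theta$. Let $\hat\gamma_i$ be an estimator of $\gamma_i$ whose $i$-th coordinate is $\hat\gamma_i(i)=1$. Its other coordinates are the negatives of the estimated regression coefficients.
\item[(II)] With $\hat r_{ij}=\hat\gamma_i'\Sh\hat\gamma_j$, the statistic of \citet{liu} is
\begin{equation}\label{T}
T_{ij}=\sqrt{\frac n{\hat r_{ii}\hat r_{jj}}}\,
\bigl\{\hat r_{ij}-\hat r_{ii}\hat\gamma_j(i)-\hat r_{jj}\hat\gamma_i(j)\bigr\}.
\end{equation}
\item[(III)] Let $p_{ij}=2\{1-\Phi(|T_{ij}|)\}$ and $z_x=\Phi^{-1}(1-x/2)$. The ECDF, its mean and the Schweder--Spj{\o}tvoll estimator are
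\[
\Fh(x)=\frac1N\sum_{i<j}I\{|T_{ij}|\ge z_x\},\qquad \Fb=E\Fh,\qquad
\hat\pi_0(\lambda)=\frac{1-\Fh(\lambda)}{1-\lambda}.
\]
\end{itemize}

Our first theorem uses the standing assumptions of \citet{dd}. For some constant $c_0$,
\begin{equation}\tag{C1}
\max_i\sigma_{ii}\le c_0,\qquad \max_i\omega_{ii}\le c_0,\qquad \log k=o(n),
\end{equation}
and the errors $\Delta_i=\hat\gamma_i-\gamma_i$ satisfy
\begin{equation}\tag{R}
\max_i|\Delta_i|_1=o_P\bigl((\log k)^{-1/2}\bigr),\qquad
\max_i\Delta_i'\Sh\Delta_i=o_P(n^{-1/2}).
\end{equation}
Condition (R) follows from the conditions of Proposition~3.1 of \citet{liu}. Those conditions allow $\|\Sigma\|\,|\Delta_i|^2$ in place of $\Delta_i'\Sh\Delta_i$, but the latter exceeds the former by at most $|\Delta_i|_1^2\,O_P(\sqrt{\log k/n})$. The extra condition that Das and Dickhaus use for uniform convergence is
\begin{equation}\tag{C2}
\frac1N\sum_{i<j}\min\{1,\sqrt{\log k}\,|\theta_{ij}|\}\to0.
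\end{equation}

Our other two theorems do not assume (R). They concern the standardized Lasso in equation~(16) of \citet{liu}, with any fixed $\delta>2$ as in his Proposition~4.2. If $\Gh$ is the sample correlation matrix and $\eta=\delta\sqrt{\log k/n}$, this estimator is
\begin{equation}\label{lasso}
\hat g_i\in\operatorname*{arg\,min}_{g:\ g(i)=1}\Bigl\{\tfrac12g'\Gh g+\eta|g|_1\Bigr\},
\qquad \hat\gamma_i(l)=(\hat\sigma_{ii}/\hat\sigma_{ll})^{1/2}\,\hat g_i(l).
\end{equation}
For it we assume, with $\kappa,s\ge1$:
\begin{itemize}
\item[(S)] The correlation matrix of $\mathbf X$ has its eigenvalues in $[1/\kappa,\kappa]$, and every node has at most $s$ neighbors.
\end{itemize}

\section{Theoretical results}
We first sort the ordered pairs by signal strength. For integers $u\ge0$, define
\[
B_u=\{(i,j):i\ne j,\ u\le\sqrt n\,|\theta_{ij}|<u+1\},\qquad
q_u=\frac1{k^4}\sum_{(i,j)\in B_u}\ \sum_{(i',j')\in B_u}\theta_{ii'}^2\theta_{jj'}^2 .
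\]
The number $q_u$ measures dependence among tests of nearly equal signal strength. No other dependence matters.

\begin{theorem}\label{th1}
Assume (C1) and (R).
\begin{itemize}
\item[(a)] $\Fh(x)-\Fb(x)\to0$ in probability for every $x\in[0,1]$ if and only if $q_u\to0$ for every fixed $u$.
\item[(b)] $\|\Fh-\Fb\|_\infty\to0$ in probability if and only if $\max_uq_u\to0$.
\end{itemize}
\end{theorem}

Under (C1) we have $\omega_{ii}\ge1/\sigma_{ii}\ge1/c_0$. Hence $\theta_{ij}^2\le|\theta_{ij}|\le c_0|\omega_{ij}|$, and
\[
\max_uq_u\le\Bigl(\frac{c_0}{k^2}\sum_{i,j}|\omega_{ij}|\Bigr)^2 .
\]
So $\sum_{i<j}|\omega_{ij}|=o(k^2)$ already gives \emph{uniform} convergence. Both parts of the theorem of Das and Dickhaus follow, without (C2) and without $\log k=o(\sqrt n)$.

\medskip\noindent
\textbf{Example (Dense blocks):} Let $\Omega$ be block diagonal with two blocks $I+vv'$ and $I+ww'$ of size $k/2$. In each case below, (C1) holds and $\sum_{i<j}|\omega_{ij}|$ has order $k^2$. Least squares satisfies (R) if $n$ grows fast enough relative to $k$.
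\begin{itemize}
\item[(i)] Let $v_i=1+i/k$ and $w=0$, so that $\pi_1\to1/4$. Terms with an index in the second block contribute $O(1/k)$ to $q_u$. In the first block, $\theta_{ij}=t_it_j$ for $i\ne j$, where $t_i=v_i/(1+v_i^2)^{1/2}$. Each $B_u$ therefore contains $O(k+k^2/\sqrt n)$ pairs from that block. Convergence is uniform.
\item[(ii)] Let $v=(1,\dots,1)'$ and $w=0$. Then $q_u\to0$ for fixed $u$, but not for $u=\lfloor\sqrt n/2\rfloor$. Convergence is pointwise but not uniform.
\item[(iii)] Let $v=w=(1,\dots,1)'$. The pairs linking the two blocks keep $q_0$ away from zero, so pointwise convergence fails.
\end{itemize}

We turn to the size of the error. Let $\dist$ denote graph distance.

\begin{theorem}\label{th2}
Assume (S) and use the Lasso \eqref{lasso}. There are positive constants $C_0,c,C$, depending only on $\kappa$ and $\delta$, with the following property. Put
\[
r=\lceil C_0\log(2s)\rceil,\qquad V_i=\{l:\dist(i,l)\le r\},\qquad d=\max_i|V_i|.
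\]
If $k\ge2$ and $s^2\log k+d\le cn$, then
\[
E\|\Fh-\Fb\|_\infty\le C\,d^2/k .
\]
\end{theorem}

The bound has no term in $n$. We always have $d\le(s+1)^r$. The rate is therefore $N^{-1/2}$ for bounded $s$, even when $k$ is exponentially large in $n$. It is $N^{-1/2+o(1)}$ when $s$ is at most a power of $\log k$ and $k$ is at most a power of $n$. For a block-diagonal model, $d$ is at most the largest block size.

To describe the limit, let $\phi$ be the standard normal density and $H_\ell$ the monic Hermite polynomials orthogonal under $\phi$. For $\ell\ge1$, put
\[
h_\ell(x)=\frac{2\phi(z_x)H_{2\ell-1}(z_x)}{\sqrt{(2\ell)!}},\quad h_\ell(0)=0,
\qquad \tau_{\ell,k}=\frac1k\sum_{i,j=1}^k\theta_{ij}^{2\ell}.
\]
The $h_\ell(x)$ are the Hermite coefficients of $I\{|\cdot|\ge z_x\}$, so $\sum_\ell h_\ell(x)h_\ell(y)=\min\{x,y\}-xy$. Under (S), $1\le\tau_{\ell,k}\le s+1$. The limits required in the next theorem therefore always exist along a subsequence.

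\begin{theorem}\label{th3}
Assume (S) with fixed $\kappa$ and $s$, let $\log k=o(n)$, and use the Lasso \eqref{lasso}. Suppose that $\tau_{\ell,k}\to\tau_\ell$ for every $\ell$. Then $\sqrt N(\Fh-\Fb)$ converges weakly in $D[0,1]$ to a continuous centered Gaussian process with covariance
\[
\mathcal K(x,y)=\sum_{\ell\ge1}\tau_\ell^2h_\ell(x)h_\ell(y)
=\min\{x,y\}-xy+\sum_{\ell\ge1}(\tau_\ell^2-1)h_\ell(x)h_\ell(y).
\]
\end{theorem}

Since $\mathcal K(\frac12,\frac12)\ge\frac14$, passing to subsequences gives
\[
\liminf\sqrt N\,E\|\Fh-\Fb\|_\infty\ge(2\pi)^{-1/2},
\]
whether or not the $\tau_{\ell,k}$ converge. The rate in Theorem~\ref{th2} is thus exact for \emph{every} sequence of models with fixed $\kappa$ and $s$ and with $\log k=o(n)$.

\begin{corollary}\label{cor}
(a) Assume (C1), (R) and $q_u\to0$ for every fixed $u$. Let $Z\sim N(0,1)$. Uniformly for $\lambda$ in compact subsets of $(0,1)$,
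\[
\hat\pi_0(\lambda)=\pi_0+\frac1{N(1-\lambda)}\sum_{i<j:\ \omega_{ij}\ne0}
\Pr(|Z-\sqrt n\,\theta_{ij}|<z_\lambda)+o_P(1).
\]
(b) Under the assumptions of Theorem~\ref{th3}, for $0<\lambda<1$,
\[
\sqrt N\{\hat\pi_0(\lambda)-E\hat\pi_0(\lambda)\}\xrightarrow{d}N\bigl(0,\mathcal K(\lambda,\lambda)/(1-\lambda)^2\bigr).
\]
\end{corollary}

\noindent
\textbf{Example (Band graph):} Both \citet{liu} and \citet{dd} simulate the model in which $\omega_{ij}$ equals $1$, $0.6$ and $0.3$ for $|i-j|=0,1,2$, and vanishes otherwise. The eigenvalues of $\Omega$ lie in $[0.1,2.8]$, so (S) holds. Here $\tau_1=1.9$ and $\tau_2=1.2754$, while $h_1(\frac12)^2\approx0.0919$ and $h_2(\frac12)^2\approx0.0496$. Hence $\mathcal K(\frac12,\frac12)>0.52$. Resampling the p-values independently, as in the tuning method of \citet{sts}, yields the value $0.25$. It thus understates the asymptotic variance of $\hat\pi_0(\frac12)$ by a factor of more than two.

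\section{Concluding Remarks}
Under the standing assumptions of Das and Dickhaus, Theorem~\ref{th1} settles when the ECDF of the GFC p-values concentrates. For well-conditioned models of bounded degree, Theorems~\ref{th2} and~\ref{th3} determine its fluctuations. Estimating the regressions by the Lasso leaves no trace in the limit law.

We do not claim that the factor $d^2$ is sharp when the degrees grow. The scaled Lasso and data-driven penalties are covered only by Theorem~\ref{th1}, and only when they satisfy (R). Finally, the limit theorem is centered at $\Fb$. A confidence interval for $\pi_0$ would also require the bias to order $N^{-1/2}$, which we have not studied.

\section{Appendix}
Three lemmas precede the proof of Theorem~\ref{th1}. The first is the usual Glivenko--Cantelli argument.

\begin{lemma}\label{grid}
Let $H:[0,1]\to[0,1]$ be random, nondecreasing and right-continuous, with $\sup_x\Var H(x)\le v^2$. Then $E\|H-EH\|_\infty\le1/M+2v\sqrt M$ for every integer $M\ge1$.
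\end{lemma}
\begin{proof}
Choose $0=x_0\le\dots\le x_M=1$ with $EH(x_t-)-EH(x_{t-1})\le1/M$. By monotonicity, the supremum is at most $1/M$ plus the largest deviation among the $2M+1$ variables $H(x_t)$, $t\ge0$, and $H(x_t-)$, $t\ge1$. Each has variance at most $v^2$.
\end{proof}

Let $\xi\sim N(0,\Theta)$. For a pair $a=(i,j)$ with $i\ne j$, put
\[
\mu_a=\sqrt n\,\theta_{ij},\qquad
\zeta_a=\xi_i\xi_j-\tfrac12\theta_{ij}(\xi_i^2+\xi_j^2),\qquad
c_{ab}=\Cov(\zeta_a,\zeta_b).
\]
Let $(Z_a)$ be a centered Gaussian array with covariances $c_{ab}$. Isserlis's formula gives $c_{aa}=(1-\theta_{ij}^2)^2$. The conditional variance of $X_i$ given $(X_l)_{l\ne i,j}$ equals $1/\{\omega_{ii}(1-\theta_{ij}^2)\}$ and is at most $\sigma_{ii}$. Hence (C1) implies
\begin{equation}\label{caa}
c_0^{-4}\le c_{aa}\le1.
\end{equation}

\begin{lemma}\label{gauss}
Under (C1) and (R), uniformly in the pairs $a,b$ and in $t\ge0$,
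\[
\Pr(|T_a|<t,\,|T_b|<t)-\Pr(|Z_a-\mu_a|<t,\,|Z_b-\mu_b|<t)\to0 .
\]
\end{lemma}
\begin{proof}
We start as in \citet{liu}. Let $s_{ij}=\gamma_i'\Sh\gamma_j$. We have $\Sigma\gamma_i=e_i/\omega_{ii}$. By Bernstein's inequality, $s_{ii}-1/\omega_{ii}$ and all coordinates of $\Sh\gamma_i-e_i/\omega_{ii}$ are $O_P(\sqrt{\log k/n})$, uniformly in $i$. By (R), it follows that $\Delta_j'\Sh\gamma_i=\Delta_j(i)s_{ii}+o_P(n^{-1/2})$. Since $\Delta_i(i)=0$,
\[
\hat r_{ii}=s_{ii}+o_P(n^{-1/2}),\qquad
\hat r_{ij}=s_{ij}+\Delta_j(i)s_{ii}+\Delta_i(j)s_{jj}+o_P(n^{-1/2}).
\]
Put $S_{ij}=\sqrt{\omega_{ii}\omega_{jj}}\,s_{ij}$. These are the sample covariances of $n$ copies of $\xi$. Substitution in \eqref{T}, followed by a Taylor expansion at $(S_{ij},S_{ii},S_{jj})=(\theta_{ij},1,1)$, gives along any sequence of pairs
\begin{align*}
T_{ij}&=\sqrt n\,\frac{S_{ij}-\theta_{ij}(S_{ii}+S_{jj})}{\sqrt{S_{ii}S_{jj}}}+o_P(1)\\
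&=-\mu_{ij}+\sqrt n\{S_{ij}-\tfrac12\theta_{ij}(S_{ii}+S_{jj})\}+o_P(1).
\end{align*}
Given sequences $a$ and $b$, pass to a subsequence on which the relevant entries of $\Theta$ converge. By the central limit theorem, $(T_a+\mu_a,T_b+\mu_b)$ and $(Z_a,Z_b)$ have the same normal limit. Its distribution function is continuous by \eqref{caa}, so the convergence is uniform over rectangles.
\end{proof}

\begin{lemma}\label{Qq}
Assume (C1), and let $Q_u=k^{-4}\sum_{a,b\in B_u}c_{ab}^2$. For any sequence $u=u(n,k)$, $Q_u\to0$ if and only if $q_u\to0$.
\end{lemma}
\begin{proof}
By passing to subsequences, assume that $|B_u|/k^2\to\beta$. If $\beta=0$, both quantities tend to zero. So let $\beta>0$, and assume also that $u/\sqrt n\to\theta_*\in[0,1]$. Put $v_i=\Theta^{1/2}e_i$, so that $v_i'v_j=\theta_{ij}$.

Suppose that $\theta_*=0$. Uniformly for $a=(i,j)$ and $b=(i',j')$ in $B_u$, we have $c_{ab}=\theta_{ii'}\theta_{jj'}+\theta_{ij'}\theta_{ji'}+o(1)$. As $B_u$ is symmetric,
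\[
Q_u=2q_u+2\chi+o(1),\qquad
\chi=k^{-4}\sum_{a,b\in B_u}\theta_{ii'}\theta_{jj'}\theta_{ij'}\theta_{ji'} .
\]
Sum each of $v_i\otimes v_i\otimes v_j\otimes v_j$, $v_i\otimes v_j\otimes v_i\otimes v_j$ and $v_i\otimes v_j\otimes v_j\otimes v_i$ over $B_u$, and divide by $k^2$. The three resulting tensors have squared norm $q_u$ and pairwise inner products $\chi$. Hence $\chi\le q_u$ and $3q_u+6\chi\ge0$. This gives $q_u+o(1)\le Q_u\le4q_u+o(1)$.

Suppose that $\theta_*>0$. We show that both quantities stay away from zero. Eventually $|\theta_{ij}|\ge\theta_*/2$ on $B_u$. The adjacency matrix $A$ of $B_u$ has an eigenvalue of at least $|B_u|/k$, so
\[
q_u\ge(\theta_*/2)^4k^{-4}\tr A^4\ge(\theta_*/2)^4(|B_u|/k^2)^4 .
\]
For $Q_u$, write $c_{ab}=2\tr(P_aP_b)$, where
\[
P_a=\tfrac12(v_iv_j'+v_jv_i')-\tfrac12\theta_{ij}(v_iv_i'+v_jv_j'),\qquad \tr P_a=0 .
\]
Fix $\epsilon>0$. Let $\Pi$ be the spectral projection of $\Theta$ for the eigenvalues above $\epsilon k$, and let $\tilde v_i=(I-\Pi)v_i$. Then
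\[
\tr\Pi\le1/\epsilon,\qquad \Pi_{ii}\le1/(\epsilon k),\qquad k^{-2}\sum_{i,j}(\tilde v_i'\tilde v_j)^2\le\epsilon .
\]
Also $1-\Pi_{ii}=e_i'\Theta^{-1/2}\tilde v_i\le c_0|\tilde v_i|$, because $(\Theta^{-1})_{ii}=\sigma_{ii}\omega_{ii}\le c_0^2$. So $|\tilde v_i|\ge1/(2c_0)$ for large $k$. Since $\tr P_a=0$, we have $\tr(P_a\Pi)=\frac12\theta_{ij}(|\tilde v_i|^2+|\tilde v_j|^2)-\tilde v_i'\tilde v_j$. Apply the Cauchy--Schwarz inequality to $k^{-2}\sum_{a\in B_u}P_a\otimes P_a$ and $\Pi\otimes\Pi$, and then the triangle inequality:
\[
\Bigl(\frac{\sqrt{Q_u}}{2\epsilon}\Bigr)^{1/2}\ge
\Bigl(k^{-2}\sum_{a\in B_u}\{\tr(P_a\Pi)\}^2\Bigr)^{1/2}
\ge\frac{\theta_*\sqrt\beta}{8c_0^2}-\sqrt\epsilon+o(1).
\]
The limit of the right side is positive for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Here $C$ depends only on $c_0$, and unrestricted sums run over the $N$ unordered pairs. Let $v(t)$ be the standard deviation of $N^{-1}\sum_aI\{|Z_a-\mu_a|\ge t\}$. By Lemma~\ref{gauss}, $\Var\Fh(x)-v(z_x)^2\to0$ uniformly for $x\in(0,1]$. Since $\Fh$ is bounded and $\Fh(0)=0$, pointwise convergence is equivalent to $v(t)\to0$ for every $t\ge0$. By Lemma~\ref{grid}, uniform convergence is equivalent to $\sup_tv(t)\to0$. We prove that, for all $L\ge1$,
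\begin{equation}\label{two}
v(t)\le C\sum_{u:\,|u-t|\le L+1}Q_u^{1/4}+\frac1L,\qquad
Q_u^{1/2}\le C\Bigl(\int_u^{u+L}v(t)\,dt+\frac1L\Bigr).
\end{equation}
Both parts of the theorem then follow from Lemma~\ref{Qq}, on letting $L\to\infty$ last. In (a), the integral is handled by dominated convergence.

For the first inequality, split the sum according to the sets $B_u$. The Gaussian maximal correlation inequality \citep{lan} and \eqref{caa} bound the covariance of two indicators by $C|c_{ab}|$. The part from $B_u$ therefore has variance at most $CQ_u^{1/2}$. If $a\in B_u$ and $|u-t|>L+1$, the indicator is constant on $\{|Z_a|\le L\}$, so its standard deviation is at most $1/L$. The triangle inequality gives the claim.

For the second inequality, use the test function
\[
f(z)=\int_u^{u+L}\Bigl(1-\frac{t-u}L\Bigr)I\{|z|\ge t\}\,dt .
\]
The standard deviation of $N^{-1}\sum_af(Z_a-\mu_a)$ is at most $\int_u^{u+L}v(t)\,dt$. The distributional second derivative of $f$ consists of unit masses at $u$ and $-u$, minus $L^{-1}I\{u<|z|<u+L\}$. By Gaussian integration by parts, the projection of $N^{-1}\sum_af(Z_a-\mu_a)$ on the second Wiener chaos is
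\[
\frac1{2N}\sum_a(y_a^+-y_a^-)(Z_a^2-c_{aa}).
\]
Here $y_a^+\ge0$ is the sum of the densities of $Z_a-\mu_a$ at $u$ and $-u$, and $0\le y_a^-\le1/L$. By \eqref{caa}, $y_a^+\ge1/C$ for $a\in B_u$. All covariances $\Cov(Z_a^2,Z_b^2)=2c_{ab}^2$ are nonnegative, so the part with $y_a^+$ has $L^2$ norm at least $Q_u^{1/2}/C$. The part with $y_a^-$ has norm at most $1/L$. This proves \eqref{two}.
\end{proof}

We now prepare the proofs of Theorems~\ref{th2} and~\ref{th3}. A normal approximation of each statistic would be too crude for these results. Instead, we show that each fitted residual depends on few columns of the data, and then use rotation invariance.

From here on we assume the conditions of Theorem~\ref{th2}, with $C_0$ large and $c$ small. Constants $C$ depend only on $\kappa$ and $\delta$. The statistics do not change when the variables are rescaled, so we take $\sigma_{ii}=1$. After an orthogonal transformation of the sample, $\Sh=X'X/n$, where $X$ has $m=n-1$ independent $N(0,\Sigma)$ rows. We write $X_V$ for its columns in a set $V$. Note that $l\in V_i$ if and only if $i\in V_l$.

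The next lemma combines the usual cone argument for the Lasso \citep{brt} with the exponential weights of \citet{ct}. Part (a) is a form of the decay bound of \citet{dms}.

\begin{lemma}\label{local}
There are $\alpha,\epsilon_0>0$, depending only on $\kappa$ and $\delta$, such that for every $i$:
\begin{itemize}
\item[(a)] $\sum_{l:\,\dist(i,l)\ge L}\sigma_{il}^2\le2\kappa e^{-2\alpha L}$ for all integers $L\ge1$.
\item[(b)] There is an event $\mathcal E_i$ with $\Pr(\mathcal E_i^c)\le Ck^{-1-\epsilon_0}$ on which every solution of \eqref{lasso} is supported in $V_i$ and satisfies $|\hat\gamma_i-\gamma_i|\le C\sqrt s\,\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Define $\alpha$ by $4\kappa^2\sinh\alpha=1$. Let $W$ be diagonal with entries $\exp(\alpha\min\{\dist(i,l),L\})$. With respect to the level sets of these weights, $\Omega$ is block tridiagonal. Its parts above and below the block diagonal each have norm at most $\kappa$. Hence $\|W\Omega W^{-1}-\Omega\|\le2\kappa\sinh\alpha=1/(2\kappa)$, and
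\begin{equation}\label{weight}
|Wy|^2\le2\kappa\,y'W^2\Omega y\qquad(y\in\mathbb R^k).
\end{equation}
Taking $y=\Sigma e_i$ proves (a).

For (b), choose $\delta_1>2$ and $\beta>0$ with $\delta_1<(1-2\beta)\delta$. Put $\epsilon_0=\delta_1^2/2-2$ and $\epsilon=C_1\sqrt{\log k/n}$. Let $\mathcal E_i$ be the event on which both of the following hold:
\begin{itemize}
\item all entries of $\Sh-\Sigma$ and $\Gh-\Sigma$, and also $\gamma_i'\Sh\gamma_i-1/\omega_{ii}$, have modulus at most $\epsilon$;
\item for each $l\ne i$, the cosine of the angle between $Xe_l$ and $X\gamma_i$ has modulus at most $\delta_1\sqrt{\log k/m}$.
\end{itemize}
The two vectors in the second item are independent and spherically symmetric. Their cosine exceeds $t$ in modulus with probability at most $2e^{-mt^2/2}$ \citep[Lemma~2.2]{ball}. Together with Bernstein's inequality for large $C_1$, this gives the bound on $\Pr(\mathcal E_i^c)$.

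Work on $\mathcal E_i$, and put $g^*(l)=(\hat\sigma_{ll}/\hat\sigma_{ii})^{1/2}\gamma_i(l)$. For $l\ne i$, $(\Gh g^*)_l$ equals the above cosine times $(\gamma_i'\Sh\gamma_i/\hat\sigma_{ii})^{1/2}$. As $\omega_{ii}\ge1$ and $c$ is small, $|(\Gh g^*)_l|\le(1-2\beta)\eta$. Let $D=\hat g_i-g^*$, so that $D_i=0$, and let $S$ be the set of neighbors of $i$. The optimality conditions for \eqref{lasso} give
\begin{equation}\label{kkt}
D_l(\Gh D)_l\le2\eta|D_l|\quad(l\in S),\qquad
D_l(\Gh D)_l\le-2\beta\eta|D_l|\quad(l\notin S).
\end{equation}
Summing and using $D'\Gh D\ge0$, we get $|D|_1\le C\sqrt s\,|D|$. Since $s\epsilon\le C_1\sqrt c$,
\[
|D|^2/(2\kappa)\le|D|^2/\kappa-\epsilon|D|_1^2\le D'\Gh D\le2\eta\sqrt s\,|D| .
\]
Thus $|D|\le C\sqrt s\,\eta$, which gives the bound on $\hat\gamma_i-\gamma_i$. It also gives $\epsilon|D|_1\le Cs\epsilon\eta\le\beta\eta$.

Put $y=\Sigma D$. By \eqref{kkt}, $D_ly_l\le-\beta\eta|D_l|$ for $l\notin S$. Inequality \eqref{weight} with $L=r$ yields
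\[
|Wy|^2\le2\kappa\sum_lW_{ll}^2D_ly_l\le2\kappa e^{2\alpha}|D|\,|y|\le Cs\eta^2 .
\]
For $l\notin V_i$ we obtain $|y_l|\le C\sqrt s\,\eta e^{-\alpha r}<\beta\eta$, provided $C_0$ is large. This forces $D_l=0$, and so $\hat g_i(l)=0$.
\end{proof}

Restrict \eqref{lasso} to vectors supported in $V_i$. Since $d\le m$, the restricted problem almost surely has a unique solution. Let $\widetilde T_{ij}$ and $\widetilde F_N$ be the resulting statistics and ECDF. Then $\widetilde T_{ij}$ is a function of $X_{V_i\cup V_j}$ and equals $T_{ij}$ on $\mathcal E_i\cap\mathcal E_j$. Therefore
\begin{equation}\label{transfer}
E\|\Fh-\widetilde F_N\|_\infty+\|\Fb-E\widetilde F_N\|_\infty\le Ck^{-1-\epsilon_0}.
\end{equation}
Let $w_i=w_i(X_{V_i})\in\mathbb R^m$ be the residual vector of the restricted Lasso, scaled to length one. Let $w_i^\circ=X\gamma_i/|X\gamma_i|$, which is also a function of $X_{V_i}$. Call a pair \emph{far} if $V_i\cap V_j=\emptyset$, and \emph{near} otherwise. Each node belongs to at most $d^2$ near pairs. For far pairs, the correction terms in \eqref{T} vanish, so
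\[
\widetilde T_{ij}=\sqrt n\,w_i'w_j .
\]

Let $\mathcal U_i$ be the set of $m\times|V_i|$ matrices with all singular values in $[\frac12\sqrt{m/\kappa},\,2\sqrt{m\kappa}]$. A standard Gaussian matrix of this size has its singular values within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem~II.13]{ds}. Hence $\Pr(X_{V_i}\notin\mathcal U_i)\le2e^{-m/32}\le k^{-8}$. Lipschitz constants below refer to the Frobenius norm. If $|f|\le k$ and $f$ is $L$-Lipschitz on $\mathcal U_i$, then
\begin{equation}\label{conc}
\|f(X_{V_i})-Ef(X_{V_i})\|_8\le C(L+1).
\end{equation}
To see this, extend $f$ from $\mathcal U_i$ to an $L$-Lipschitz function bounded by $k$, and apply Gaussian concentration. The extension differs from $f$ by at most $2$ in $L^8$.

\begin{lemma}\label{lip}
We have $w_i(OU)=Ow_i(U)$ for orthogonal $O$, and $w_i$ is $C/\sqrt m$-Lipschitz on $\mathcal U_i$. The same holds for $w_i^\circ$.
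\end{lemma}
\begin{proof}
The coefficients depend only on $U'U$, which gives the first claim. Let $\bar U$ be $U$ with its columns scaled to length one. On $\mathcal U_i$, the map $U\mapsto\bar U$ is $C/\sqrt m$-Lipschitz, and $\bar U$ has its singular values in $[1/(4\kappa),4\kappa]$. Comparing the solution $g$ with $e_i$ shows that $|\bar Ug|\le1$. Hence $1\le|g|\le4\kappa$ and $|\bar Ug|\ge1/(4\kappa)$.

Take $U_1,U_2\in\mathcal U_i$, with solutions $g_1,g_2$, and put $\Gamma_t=\bar U_t'\bar U_t$. Monotonicity of the subdifferential of $|\cdot|_1$ gives $(g_1-g_2)'(\Gamma_1g_1-\Gamma_2g_2)\le0$. Thus
\[
|g_1-g_2|\le(4\kappa)^2\|\Gamma_1-\Gamma_2\|\,|g_2|\le C\|U_1-U_2\|_F/\sqrt m .
\]
The claim for $w_i=\bar Ug/|\bar Ug|$ follows. For $w_i^\circ$, use $|U\gamma_i|\ge\frac12\sqrt{m/\kappa}\,|\gamma_i|$.
\end{proof}

The next lemma is the main step. Its constant depends neither on $n$ nor on the set $J$. Let $b_{ij}=\|\Sigma_{V_iV_j}\|_F$. Each row of $\Sigma$ has length at most $\kappa$, and each index lies in at most $d$ of the sets $V_j$. Hence
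\begin{equation}\label{bsum}
\sum_jb_{ij}^2\le\kappa^2d^2 .
\end{equation}

\begin{lemma}\label{cond}
Let $(i,j)$ be far, let $J\subset\mathbb R$ be a Borel set, and put
\[
\psi_{ij}(U)=\Pr(\sqrt n\,w_i'w_j\in J\mid X_{V_i}=U).
\]
Then $\sqrt{\psi_{ij}}$, and hence $\psi_{ij}$, is $Cb_{ij}$-Lipschitz on $\mathcal U_i$. The same holds with $w^\circ$ in place of $w$.
\end{lemma}
\begin{proof}
Write $X_{V_j}=X_{V_i}A+Z$ with $A=\Sigma_{V_iV_i}^{-1}\Sigma_{V_iV_j}$, so that $\|A\|_F\le\kappa b_{ij}$. The matrix $Z$ is independent of $X_{V_i}$. Its rows are independent centered Gaussian vectors, with a common covariance whose eigenvalues are at least $1/\kappa$. For a unit vector $w$ and a matrix $M$, put
\[
\Psi(w,M)=\bigl[\Pr\{\sqrt n\,w'w_j(M+Z)\in J\}\bigr]^{1/2}.
\]
Then $\sqrt{\psi_{ij}(U)}=\Psi(w_i(U),UA)$. By rotation invariance of $Z$ and Lemma~\ref{lip}, $\Psi(Ow,OM)=\Psi(w,M)$. If $f_t$ denotes the density of $M_t+Z$, the formula for the Gaussian Hellinger distance gives
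\[
|\Psi(w,M_1)-\Psi(w,M_2)|^2\le\int(\sqrt{f_1}-\sqrt{f_2})^2\le\frac\kappa4\|M_1-M_2\|_F^2 .
\]
Given $U_1,U_2\in\mathcal U_i$, let $O$ be a plane rotation that takes $w_i(U_2)$ to $w_i(U_1)$. Then $\|O-I\|=|w_i(U_1)-w_i(U_2)|$ and $\sqrt{\psi_{ij}(U_2)}=\Psi(w_i(U_1),OU_2A)$. Consequently,
\[
\Bigl|\sqrt{\psi_{ij}(U_1)}-\sqrt{\psi_{ij}(U_2)}\Bigr|\le C\|(U_1-OU_2)A\|_F
\le Cb_{ij}\bigl(\|U_1-U_2\|_F+\|O-I\|\,\|U_2\|\bigr).
\]
The factor $\|U_2\|\le2\sqrt{m\kappa}$ is cancelled by the factor $m^{-1/2}$ in Lemma~\ref{lip}.
\end{proof}

We also need an Efron--Stein inequality for dependent columns. Inequality \eqref{es} below is the spectral gap bound of \citet{amit} for the Gaussian Gibbs sampler, and we include a short proof. The passage to higher moments, here and in Lemma~\ref{four}, adapts the resampling method of \citet{bblm}.

\begin{lemma}\label{ES}
Let a matrix $X$ have independent Gaussian rows with arbitrary means and a common precision matrix $\Omega$ with eigenvalues in $[1/\kappa,\kappa]$. Let $f=f(X)$ be bounded. Let $f^{(l)}$ be its value after column $l$ is redrawn from its conditional law given the other columns. Then
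\begin{align}
\Var f&\le\frac{\kappa^2}2\sum_lE(f-f^{(l)})^2,\label{es}\\
\|f-Ef\|_4^2&\le3\kappa^2\sum_l\|f-f^{(l)}\|_4^2.\label{es4}
\end{align}
\end{lemma}
\begin{proof}
Write $X=EX+Z\Omega^{-1/2}$ with $Z$ standard Gaussian. Let $P_l$ project each row of $Z$ on the unit vector $\Omega^{1/2}e_l/\sqrt{\omega_{ll}}$. Conditioning on the columns of $X$ other than $l$ amounts to conditioning on $(I-P_l)Z$. On the Wiener chaos of order $q\ge1$, identified with symmetric tensors, this conditional expectation acts as $(I-P_l)^{\otimes q}$. The sum $\sum_lP_l$ acts on each row as $\Omega^{1/2}\operatorname{diag}(\omega_{ll}^{-1})\Omega^{1/2}\succeq\kappa^{-2}I$. Therefore
\[
\sum_l\{I-(I-P_l)^{\otimes q}\}\succeq\sum_lP_l\otimes I^{\otimes(q-1)}\succeq\kappa^{-2}I .
\]
Summing over $q$ gives $\Var f\le\kappa^2\sum_lE\Var(f\mid X_{-l})$, which is \eqref{es}.

For \eqref{es4}, let $Ef=0$ and $v=\sum_l\|f-f^{(l)}\|_4^2$. By \eqref{es}, $(\Var f)^2\le\frac12\kappa^2v\|f\|_4^2$. By \eqref{es} for $f^2$ and the Cauchy--Schwarz inequality, $\Var(f^2)\le2\kappa^2v\|f\|_4^2$. The two left sides add up to $\|f\|_4^4$.
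\end{proof}

Suppose that $Y_{ij}=Y_{ji}$ is a bounded function of $X_{V_i\cup V_j}$ that vanishes unless $(i,j)$ is far. Put $Y=\sum_{i<j}Y_{ij}$ and $Y_i=\sum_jY_{ij}$. No far pair has both endpoints in $V_l$, so $Y-\sum_{i\in V_l}Y_i$ does not depend on column $l$. Lemma~\ref{ES} thus gives, for $p=2$ and $p=4$,
\begin{equation}\label{rows}
\|Y-EY\|_p^2\le C\sum_l\Bigl(\sum_{i\in V_l}\|Y_i-EY_i\|_p\Bigr)^2
\le Cd^2\sum_i\|Y_i-EY_i\|_p^2 .
\end{equation}
Lemma~\ref{ES} also applies to the remaining columns conditionally on $X_{V_i}$, because their conditional precision matrix is a principal submatrix of $\Omega$.

\begin{lemma}\label{four}
For a Borel set $J$, let $Y$ be the number of far pairs $i<j$ with $\widetilde T_{ij}\in J$. Then
\[
\|Y-EY\|_4^2\le Cd^4(EY+kd^2).
\]
\end{lemma}
\begin{proof}
Let $Y_{ij}$ be the corresponding indicators. By \eqref{rows}, it suffices to prove that
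\begin{equation}\label{row4}
\|Y_i-EY_i\|_4\le C(d\sqrt{EY_i}+d^2).
\end{equation}
Let $\nu=E(Y_i\mid X_{V_i})$. Then $\sqrt\nu$ is the Euclidean length of the vector $(\sqrt{\psi_{ij}})_j$, indexed by the $j$ far from $i$. By Lemma~\ref{cond} and \eqref{bsum}, it is $Cd$-Lipschitz on $\mathcal U_i$. So \eqref{conc} gives $\|\sqrt\nu-E\sqrt\nu\|_8\le Cd$. Since $E\sqrt\nu\le\sqrt{EY_i}$, H\"older's inequality yields
\begin{equation}\label{nu}
\|\sqrt\nu\|_4\le\sqrt{EY_i}+Cd,\qquad
\|\nu-E\nu\|_4\le2\|\nu-(E\sqrt\nu)^2\|_4\le C(d\sqrt{EY_i}+d^2).
\end{equation}

Now condition on $X_{V_i}$, and put $f=Y_i-\nu$. Redrawing a column $l\notin V_i$ changes only the $Y_{ij}$ with $j\in V_l$. Hence $|f-f^{(l)}|\le d$, and
\[
\sum_l(f-f^{(l)})_+^2\le d\sum_l\sum_{j\in V_l}Y_{ij}\le d^2Y_i .
\]
The pair $(f,f^{(l)})$ is exchangeable. In applying \eqref{es} to $f$ and $f^2$, we may therefore restrict to $\{f>f^{(l)}\}$ and double. Let $z$ be the conditional $L^4$ norm of $f$. We obtain, conditionally,
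\[
\Var f\le\kappa^2d^2\nu,\qquad
\Var(f^2)\le\kappa^2d^2E\{(2|f|+d)^2(\nu+|f|)\}\le\kappa^2d^2(2z+d)^2(\nu+z).
\]
Thus $z^4\le Cd^4\nu^2+Cd^2(z+d)^2(\nu+z)$, which forces $z\le C(d\sqrt\nu+d^2)$. Taking the $L^4$ norm over $X_{V_i}$ and using \eqref{nu} proves \eqref{row4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We may assume that $\varrho=d^2/k\le1$. With sums over far pairs $i<j$, define
\[
F^*(x)=\frac1N\sum\Pr(|\widetilde T_{ij}|\ge z_x),\qquad
\GG(x)=\frac1{\sqrt N}\sum I\{|\widetilde T_{ij}|\ge z_x\}-\sqrt N\,F^*(x).
\]
Near pairs contribute at most $kd^2/N$ to $\widetilde F_N$. In view of \eqref{transfer}, it suffices to show that $E\|\GG\|_\infty\le Cd^2$.

For a far pair, the law of $(X_{V_i},X_{V_j})$ is absolutely continuous with respect to the product of its marginals. Under that product, $w_i$ and $w_j$ are independent and uniform on the sphere. Hence $F^*$ is continuous. For $t=0,1,\dots$, choose nested partitions of $[0,1]$ into $2^t$ intervals of equal $F^*$-mass. Let $M_t$ be the largest absolute increment of $\GG$ between the endpoints of an interval at level $t$. By Lemma~\ref{four},
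\[
EM_t\le Cd^2\,2^{t/4}(2^{-t}+\varrho)^{1/2}.
\]
Let $t_*$ be the least integer with $2^{t_*}\ge\varrho^{-3/2}$, and let $x_t$ be the left endpoint of the level-$t$ interval containing $x$. Monotonicity gives
\[
|\GG(x)-\GG(x_{t_*})|\le M_{t_*}+\sqrt N\,2^{-t_*}\le M_{t_*}+d^2\varrho^{1/2}.
\]
Also $|\GG(x_{t+1})-\GG(x_t)|\le M_{t+1}$. Summing the geometric series, we find for $0\le t\le t_*$ that
\begin{equation}\label{chain}
EM_t+E\sup_x|\GG(x)-\GG(x_t)|\le Cd^2(2^{-t/4}+\varrho^{1/8}).
\end{equation}
Since $\GG(0)=0$, the case $t=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Now $r$ and $d$ are bounded, and the conditions of Theorem~\ref{th2} eventually hold. Constants may also depend on $s$.

\emph{Step 1: near pairs.} Let $H(x)$ be the number of near pairs $i<j$ with $|\widetilde T_{ij}|\ge z_x$, divided by $kd^2$. One column affects at most $d^3$ of these pairs, so \eqref{es} gives $\sup_x\Var H(x)=O(1/k)$. By Lemma~\ref{grid}, $E\|H-EH\|_\infty\to0$. Together with \eqref{transfer}, this shows that $\|\sqrt N(\Fh-\Fb)-\GG\|_\infty\to0$ in probability.

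\emph{Step 2: removing the Lasso.} For far pairs put $T^\circ_{ij}=\sqrt n\,(w_i^\circ)'w_j^\circ$. The two unit vectors are independent and uniform, so the $T^\circ_{ij}$ have a common law, which tends to $N(0,1)$. On $\mathcal E_i\cap\mathcal E_j$, the errors $\Delta_i$ and $\Delta_j$ are supported in $V_i$ and $V_j$ and have length $O(\eta)$. In particular, $\Delta_i'\Sigma\gamma_j=\Delta_i(j)/\omega_{jj}=0$, and likewise with $i$ and $j$ exchanged. Hence
\[
\sqrt n\,|\hat r_{ij}-\gamma_i'\Sh\gamma_j|\le
C\eta\sqrt n\,\|(\Sh-\Sigma)_{V_iV_j}\|_F+C\eta^2\sqrt n\,b_{ij}.
\]
Draw $(i,j)$ uniformly from the far pairs, independently of the data. The first term is $O_P(\eta)=o_P(1)$. By \eqref{bsum}, the second has mean square $O(n\eta^4/k)=O(\log^2k/(nk))=o(1)$. Both $\hat r_{ii}$ and $\gamma_i'\Sh\gamma_i$ equal $1/\omega_{ii}+o_P(1)$, and the same holds for $j$. So $\widetilde T_{ij}-T^\circ_{ij}\to0$ in probability for the random pair.

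It follows that $F^*(x)\to x$ uniformly. It also follows that, for fixed $x\in(0,1)$, the variables
\[
Y_{ij}=I\{|\widetilde T_{ij}|\ge z_x\}-I\{|T^\circ_{ij}|\ge z_x\}\qquad((i,j)\text{ far})
\]
satisfy $\sum EY_{ij}^2=o(k^2)$. Apply \eqref{es} conditionally on $X_{V_i}$, and apply Lemma~\ref{cond} and \eqref{conc} to $E(Y_i\mid X_{V_i})$. This gives
\[
\Var Y_i\le C\sum_jEY_{ij}^2+C\Bigl(1+\sum_jb_{ij}\Bigr)^2 .
\]
For fixed $L$, boundedly many $j$ lie within distance $2r+L$ of $i$. By Lemma~\ref{local}(a), the sum of $b_{ij}^2$ over the other $j$ is at most $Ce^{-2\alpha L}$. Hence $\sum_jb_{ij}\le C_L+C\sqrt k\,e^{-\alpha L}$ with $C_L$ free of $k$, and so $\max_i\sum_jb_{ij}=o(\sqrt k)$. By \eqref{rows}, $\Var Y=o(k^2)$. We may therefore replace $\widetilde T_{ij}$ by $T^\circ_{ij}$, with the corresponding centering, when computing the finite-dimensional limits of $\GG$.

\emph{Step 3: moments.} Let $\varphi=\sum_t\beta_tI\{|\cdot|\ge z_{y_t}\}$ be a finite linear combination, with $0<y_t<1$. For standard jointly normal $Z_1,Z_2$ with correlation $\rho$, Mehler's formula gives
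\[
K(\rho):=\Cov\{\varphi(Z_1),\varphi(Z_2)\}=\sum_{\ell\ge1}\Bigl(\sum_t\beta_th_\ell(y_t)\Bigr)^2\rho^{2\ell}.
\]
Let $A=(2\sqrt N)^{-1}\sum\{\varphi(T^\circ_{ij})-E\varphi(T^\circ_{ij})\}$, summed over ordered far pairs. For fixed $q$, expand $EA^q$ as a sum over $q$-tuples of such pairs. Link two of the $2q$ endpoint positions if their nodes are equal or adjacent, and call the connected components clusters. The rows of $(X\gamma_1,\dots,X\gamma_k)$ have correlation matrix $\Theta$, so the vectors $X\gamma_i$ from different clusters form independent families.

If a cluster consists of one position, its vector $w_i^\circ$ is uniform and independent of all the others. Conditioning on the others shows that the term vanishes. There are $O(k^{q-1})$ tuples with fewer than $q$ clusters, and their total contribution is $O(1/k)$.

There remain $O(k^q)$ tuples with exactly $q$ clusters, each of size two. In such a tuple, every far pair joins two different clusters. By the central limit theorem, the $q$ statistics are asymptotically jointly normal with unit variances and covariances $\theta_{ii'}\theta_{jj'}+\theta_{ij'}\theta_{ji'}$. This holds uniformly over tuples, by the subsequence argument of Lemma~\ref{gauss}. The covariance is zero unless the two pairs join the same two clusters. So a term is $o(1)$ unless the $q$ pairs split into couples of this kind. In that case it equals the product of $K(\theta_{ii'}\theta_{jj'})$ over the couples, plus $o(1)$. Here $\{i,i'\}$ and $\{j,j'\}$ are the two clusters of a couple.

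Odd moments therefore tend to zero. For even $q$, there are $(q-1)!!$ ways to form the couples, and each couple has two relative orientations. Dropping the requirements that clusters be separated and pairs be far adds $O(k^{q-1})$ nonzero terms. Hence
\[
EA^q=(q-1)!!\Bigl(\frac1{2N}\sum_{i,i',j,j'}K(\theta_{ii'}\theta_{jj'})\Bigr)^{q/2}+o(1).
\]
The expression in parentheses equals $\frac{k^2}{2N}\sum_\ell\tau_{\ell,k}^2(\sum_t\beta_th_\ell(y_t))^2$. By dominated convergence it tends to $\sum_{t,t'}\beta_t\beta_{t'}\mathcal K(y_t,y_{t'})$. The method of moments and the Cram\'er--Wold device give the required finite-dimensional limits.

\emph{Step 4: tightness.} Fix a level $t$ in the proof of Theorem~\ref{th2}. Since $F^*(x)\to x$ uniformly, every interval at that level eventually has length above $2^{-t-1}$. By \eqref{chain},
\[
\limsup E\sup_{|x-y|\le2^{-t-1}}|\GG(x)-\GG(y)|\le C2^{-t/4}.
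\]
Thus $\GG$ is asymptotically equicontinuous, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix $\lambda\in(0,1)$. Lemma~\ref{gauss} with $b=a$ gives
\[
\Pr(|T_a|<z_\lambda)=\Pr(|Z_a-\mu_a|<z_\lambda)+o(1)
\]
uniformly in $a$. We may replace $Z_a$ by $Z$ here. Indeed, along a sequence with bounded $\mu_a$ we have $c_{aa}\to1$, and along a sequence with $|\mu_a|\to\infty$ both probabilities tend to zero. Theorem~\ref{th1}(a) now yields
\[
1-\Fh(\lambda)=N^{-1}\sum_a\Pr(|Z-\mu_a|<z_\lambda)+o_P(1).
\]
The left side is monotone in $\lambda$, and the average on the right is equicontinuous on compact subsets of $(0,1)$. The approximation is therefore uniform on such sets. Each null pair contributes $1-\lambda$ to the sum, which proves (a). Part (b) is Theorem~\ref{th3} at the point $\lambda$.
\end{proof}

\end{document}
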